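# The matrix–vector complexity of output-oriented Krylov-subspace recycling with an invariant matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many matrix–vector products are needed to compute the outputs $CA^{-1}b_j$ of a sequence of linear systems to tolerance $\epsilon$. The matrix is invariant and symmetric, has spectrum in $[1,\kappa]$ with $\kappa\ge4$, and is accessed only through products. Arithmetic is exact, and costs are worst-case over the matrix and the dimension. We bound the count from above and below, for randomized algorithms as well, by one log-determinant that balances the right-hand sides $B=[b_1\cdots b_p]$ against the output metric $C^TC$. For fixed data and $\epsilon\to0$ the bounds agree to leading order: the outputs cost as much as
$$\min\{\operatorname{rank}B,\ \operatorname{rank}C,\ \tfrac12\operatorname{rank}[B\ \ C^T]\}$$
complete solves. If the right-hand sides arrive one at a time and their number is unknown, the best competitive ratio over all data is, in the same limit, exactly $e/(e-1)$. A deterministic recycling algorithm attains it by solving the adjoint systems ever more accurately and the forward systems ever less accurately.

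## 1. Introduction

Many simulations solve a sequence of symmetric-positive-definite linear systems but use only a few linear functionals of each solution. We study the cost of obtaining these outputs to a prescribed tolerance when the systems share a matrix.

Recycling methods reduce this cost by projecting each system onto a subspace saved from earlier solves. The subspace may contain previous solutions [2, 4] or previous search directions [3]. Carlberg, Forstall, and Tuminaro [1] brought the outputs into its selection. They truncate it by proper orthogonal decomposition (POD) in the metric $C^TC$, and they record how many products are spent before the output error meets a tolerance. Their experiments suggest a question: *how small can this count be, and how much is lost by seeing the right-hand sides only one at a time?*

In [1], the outputs affect which vectors are kept, but every Krylov space starts from a forward residual. It is well known that output errors are bounded by a product of forward and adjoint errors [5, 6], and recycling has been applied to both kinds of system together [7]. We are not aware of work that determines the optimal division of effort between them over a sequence.

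Lower bounds for one system are classical for deterministic algorithms [8]. Braverman et al. [9] treated randomized algorithms using Wishart matrices. Dereziński, Epperly, and Meyer [10] proved that about $\frac14\sqrt\kappa\log(1/\epsilon)$ products are needed to return a solution vector, roughly half the conjugate-gradient count. These bounds do not say what a prescribed family of outputs costs.

The contributions of this paper, all for an invariant matrix, are as follows.

- We bound the optimal count on both sides by a log-determinant, evaluated at tolerances that differ by explicit factors (Theorems 1 and 2). This gives the exact leading term as $\epsilon\to0$ (Corollary 3) and relates the count to POD singular values (Proposition 4).
- When the outputs are selected entries of $A^{-1}$, we show that the leading coefficient is a fractional vertex-cover number (Theorem 5).
- We give a recycling algorithm that, without knowing future right-hand sides, stays within a factor $e/(e-1)$ of the upper bound at every tolerance (Theorems 6 and 7).
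- We prove that no smaller ratio is possible as $\epsilon\to0$ if the number of outputs is unrestricted, even with randomization (Theorem 8).

Several ingredients are borrowed. The stability of the Wishart law under adaptive products comes from [9], and a rectangular version is used in [12]. The rate of conjugate gradients on such matrices is studied in [11]. The constant $e/(e-1)$ and the density in Section 4.2 come from randomized ski rental [13], whose fractional form underlies online vertex cover [14]. What is new is the reduction of the output problem to such an allocation problem, for arbitrary algorithms and for right-hand sides that may be correlated with each other and with the outputs.

Section 2 formulates the problem, Section 3 states its complexity, Section 4 develops the algorithm, and Section 5 concludes. Proofs are in Appendix A. Unmarked norms are Euclidean or spectral, $\preceq$ is the Loewner order, and $\log_+x=\max\{0,\log x\}$.

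## 2. Problem formulation

Fix $\kappa\ge4$ and let $\mathcal S_\kappa$ be the set of symmetric matrices with $I\preceq A\preceq\kappa I$. The data are nonzero vectors $b_1,\dots,b_p\in\mathbb R^n$ and a nonzero matrix $C\in\mathbb R^{q\times n}$. For $A\in\mathcal S_\kappa$ we seek answers $o_j$ with
$$\|o_j-CA^{-1}b_j\|\le\epsilon,\qquad j=1,\dots,p.\tag{1}$$
Scaling the $b_j$ accounts for varying tolerances, and a change of variables accounts for a fixed preconditioner. We write
$$B=[b_1\cdots b_p],\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \eta=\log\frac1\rho,\qquad L=\log\frac1\epsilon .$$
Thus $\rho\ge1/3$ and $\eta\approx2/\sqrt\kappa$. The *data span* is $\operatorname{range}[B\ \ C^T]$, and $d$ is its dimension.

### 2.1. Cost model

An algorithm knows $\kappa$, $\epsilon$, and $C$, and learns about $A$ only through adaptively chosen products $v\mapsto Av$. All other computation is free, and may be any measurable function of the available information. An *offline* algorithm also knows $B$. An *online* algorithm must return $o_j$ before learning $b_{j+1}$, or whether it exists.

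Let $N(\epsilon)$ be the least $T$ with the following property. In every dimension, with the data padded by zeros, some randomized offline algorithm makes at most $T$ products and satisfies (1) with probability at least $2/3$ for each $A\in\mathcal S_\kappa$.

After $k$ products, the conjugate-residual method (MINRES) has reduced the residual by a factor of at most $2\rho^k$ [16]. We therefore call $L/\eta$ products one *complete solve*.

### 2.2. Outputs from an augmenting subspace

Let $x_j$ be the Galerkin solution of system $j$ in a subspace $\mathcal Y$. Let $Q$ be the orthogonal projector onto $(A\mathcal Y)^\perp$, so that $\|Qv\|=\min_{y\in\mathcal Y}\|v-Ay\|$. Galerkin orthogonality gives
$$c^T(A^{-1}b_j-x_j)=(A^{-1}c-y)^TA(A^{-1}b_j-x_j)\qquad(y\in\mathcal Y).$$
The vector $x_j$ minimizes the energy error, and energy errors are at most residual norms because $A\succeq I$. The Cauchy–Schwarz inequality then yields the familiar estimate
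$$\|Cx_j-CA^{-1}b_j\|\le\|QC^T\|\,\|Qb_j\|.\tag{2}$$

## 3. Complexity of the outputs

### 3.1. A balanced log-determinant

Define
$$\Phi(\epsilon)=\min_{s\in\mathbb R}\ \frac12\log\det\Big(I+\frac{e^{s}C^TC+e^{-s}BB^T}{\epsilon}\Big).\tag{3}$$
The parameter $s$ divides the required accuracy between the two factors in (2). We first show that $\Phi$ constrains all algorithms, including those that never form an approximate solution.

**Theorem 1 (lower bound).** *Suppose that an offline algorithm in dimension $n$ makes at most $T$ products. Then*
$$\eta T\ge\Phi(K\epsilon)-2$$
*in each of the following cases.*

*(a) The algorithm is deterministic and satisfies (1) on $\mathcal S_\kappa$, $n>d+2T$, and $K=36\kappa\sqrt{dp}$.*

*(b) The algorithm satisfies (1) with probability at least $2/3$ for each $A\in\mathcal S_\kappa$, $n\ge m^8$, and $K=m^8$. Here $m=\lceil\max\{T,d,p,\kappa,m_0\}\rceil$ and $m_0$ is an absolute constant.*

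The algorithm of Section 4 provides the converse.

**Theorem 2 (upper bound).** *For $0<\delta\le1$, put $\Lambda=12^{1/\delta}$. In every dimension, a deterministic offline algorithm satisfies (1) on $\mathcal S_\kappa$ using at most $(1+\delta)\,\Phi(\epsilon/\Lambda^2)/\eta$ products.*

**Corollary 3.** *For fixed $B$, $C$, and $\kappa$, as $\epsilon\to0$,*
$$N(\epsilon)\sim\frac{\Phi(\epsilon)}\eta\sim\min\Big\{\operatorname{rank}B,\ \operatorname{rank}C,\ \frac d2\Big\}\,\frac L\eta .$$

The three terms correspond to solving the forward systems, solving the adjoint systems, and solving for the whole data span to accuracy $\sqrt\epsilon$. The last wins when loads and outputs overlap enough. If both ranks are $10$ and the ranges share $6$ dimensions, the outputs cost $7$ complete solves.

### 3.2. Relation to POD

The singular values $\sigma_i(B)$ form the POD spectrum of the right-hand sides. Up to a factor of two and an additive $d$, the function $\Phi$ pairs them with those of $C$, both in decreasing order.

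**Proposition 4.** *Let $\Sigma=\sum_i\log_+\big(\sigma_i(B)\sigma_i(C)/\epsilon\big)$. Then $\Sigma/2\le\Phi(\epsilon)\le\Sigma+d$. If $CB=0$, then also $\Phi(\epsilon)\ge\Sigma$.*

### 3.3. System-dependent outputs

The lower-bound argument allows a different output matrix $C_j$ for each system. Selected inversion is an example.

**Theorem 5.** *Fix $\kappa$ and a graph $G$ on $\{1,\dots,d\}$ with at least one edge, loops allowed. Suppose that $(A^{-1})_{ik}$ is required to tolerance $\epsilon$ for each edge $\{i,k\}$. As $\epsilon\to0$, the complexity defined as in Section 2.1 is asymptotic to $\operatorname{fc}(G)L/\eta$, where*
$$\operatorname{fc}(G)=\min\Big\{\sum_ix_i:\ x\ge0,\ \ x_i+x_k\ge1\text{ for all edges }\{i,k\}\Big\}.$$

## 4. Forward–adjoint recycling algorithm

### 4.1. Overall algorithm

The algorithm keeps bases of $\mathcal Y$ and $A\mathcal Y$, starting from $\mathcal Y=\{0\}$. It enlarges them by a single operation.

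> **refine**$(v,\tau)$. Set $r=Qv$. Apply the conjugate-residual method to $Aw=r$, starting from zero, until $\|r-Aw\|\le\tau$. Append $w$ to $\mathcal Y$ and update $Q$.

Afterwards $\|Qv\|\le\tau$, and $Aw$ is known without a further product. Fix $\delta$ and $\Lambda$ as in Theorem 2, and a *schedule* $s_1\le s_2\le\cdots$.

> **Algorithm 1.** For $j=1,2,\dots$:
>
> 1. Set $\alpha_j=\sqrt\epsilon\,e^{-s_j/2}$ and $\beta_j=\sqrt\epsilon\,e^{s_j/2}$.
> 2. *Adjoint stage.* While $\|QC^T\|>\alpha_j$, take a unit leading right singular vector $h$ of $QC^T$ and call refine$(C^Th,\alpha_j/\Lambda)$.
> 3. *Forward stage.* If $\|Qb_j\|>\beta_j$, call refine$(b_j,\beta_j/\Lambda)$.
> 4. Return $o_j=Cx_j$, where $x_j$ is the Galerkin solution in $\mathcal Y$.

Put $\hat\epsilon=\epsilon/\Lambda^2$ and
$$\Psi(s_1,\dots,s_p)=\frac12\log\det\Big(I+\frac1{\hat\epsilon}\Big(e^{s_p}C^TC+\sum_{j=1}^pe^{-s_j}b_jb_j^T\Big)\Big).$$

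**Theorem 6.** *For every nondecreasing schedule and every $A\in\mathcal S_\kappa$, Algorithm 1 satisfies (1). On the first $p$ systems it makes at most $(1+\delta)\Psi/\eta$ products, and $\dim\mathcal Y\le\delta\Psi/2$.*

In particular, the bound on the recycled dimension is independent of $\kappa$. The best constant schedule gives Theorem 2.

### 4.2. Online schedule

Adjoint accuracy benefits every later system, so it resembles a purchase, whereas forward accuracy resembles rent. For $j\ge0$ let
$$F_j(s)=\frac12\log\det\Big(I+\frac1{\hat\epsilon}\Big(e^{s}C^TC+e^{-s}\sum_{i\le j}b_ib_i^T\Big)\Big).$$
For $j\ge1$ and $z>0$, let $s_j(z)$ be the largest minimizer of $F_j-(1-z)F_0$. This is the best balance so far if the purchase is charged at a fraction $z$ of its price. We set
$$s_j=\int_0^1s_j(z)\,\frac{e^z}{e-1}\,dz.\tag{4}$$
Computing $s_j$ requires no products with $A$ and no future data.

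**Theorem 7.** *Schedule (4) is well defined and nondecreasing. With it, for every $A\in\mathcal S_\kappa$ and every $p$, Algorithm 1 answers the first $p$ systems using at most*
$$(1+\delta)\,\frac e{e-1}\,\frac{\Phi(\epsilon/\Lambda^2)}{\eta}$$
*products, where $\Phi$ is formed from $b_1,\dots,b_p$.*

### 4.3. Optimality of the ratio

Call an online algorithm *$\gamma$-competitive* if, for all fixed data, its cost is at most $(\gamma+o(1))N(\epsilon)$ as $\epsilon\to0$, uniformly in the dimension and in $A\in\mathcal S_\kappa$. We admit either convention for randomization:

- the algorithm satisfies (1) with probability at least $2/3$ and is charged its largest possible count; or
- it always satisfies (1) and is charged its expected count.

**Theorem 8.** *Algorithm 1 with schedule (4) and $\delta=L^{-1/2}$ (for $L\ge1$) is $e/(e-1)$-competitive. Any online algorithm that is $\gamma$-competitive for problems with $q\ge2$ outputs has*
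$$\gamma\ge\frac1{1-(1-1/q)^q}.$$
*Hence the best ratio valid for all $q$ is $e/(e-1)\approx1.582$.*

## 5. Conclusions

For an invariant matrix, the worst-case cost of output-oriented recycling is governed by the balanced log-determinant (3). As $\epsilon\to0$, sequential arrival of the right-hand sides costs at most a factor $e/(e-1)$, and this constant is sharp.

The upper bounds hold at every tolerance. The lower bounds lose the factor $K$ in the tolerance, so they may be uninformative when $\epsilon$ is large. We have not treated varying matrices, rounding errors, or the cost of the dense operations, and we report no numerical experiments.

## Appendix A. Proofs

### A.1. The information in $T$ products

We may assume that the queries $v_1,\dots,v_T$ are orthonormal: orthogonalize them, drop dependent ones, and add arbitrary ones at the end. With $V_t=[v_1\cdots v_t]$, define
$$R_t=I-AV_t(V_t^TAV_t)^{-1}V_t^T,\qquad S_t=R_tA.$$
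The residual operator $R_t$ is determined by the first $t$ products. The matrix $S_t$ is the Schur complement of $A$, supported on $V_t^\perp$. Block inversion gives
$$A^{-1}=V_t(V_t^TAV_t)^{-1}V_t^T+R_t^TS_t^+R_t.\tag{5}$$
One step of Gaussian elimination gives
$$R_t=(I-v_tv_t^T-\xi_tv_t^T)R_{t-1},\qquad \xi_t=\frac{S_{t-1}v_t}{v_t^TS_{t-1}v_t}-v_t\in V_t^\perp .$$

Let $U\in\mathbb R^{n\times d}$ be an orthonormal basis of the data span. Put
$$\Gamma_t=U^TR_t^TR_tU,\qquad a_t=U^TR_{t-1}^Tv_t,\qquad X_t=(I-v_tv_t^T)R_{t-1}U.$$
Then $\Gamma_0=I$ and $R_tU=X_t-\xi_ta_t^T$. We will compare $\Gamma_t$ with
$$\tilde\Gamma_t=X_t^TX_t+\rho^2a_ta_t^T=\Gamma_{t-1}-(1-\rho^2)a_ta_t^T.$$
Since $a_ta_t^T\preceq\Gamma_{t-1}$, the matrix determinant lemma gives
$$\tilde\Gamma_t\preceq\Gamma_{t-1},\qquad\det\tilde\Gamma_t\ge\rho^2\det\Gamma_{t-1}.\tag{6}$$

**Lemma 9.** *Under the assumptions of Theorem 1(a), some $A\in\mathcal S_\kappa$ yields $\Gamma_T\preceq I$, $\det\Gamma_T\ge\rho^{2T}$, and $\|R_TC^T\|\,\|R_Tb_j\|\le36\kappa\epsilon$ for all $j$.*

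*Proof.* Let $\mu=(1-\rho)^{-2}\le\kappa$. If $\|J\|\le1$, then
$$A(J)=\mu(I+\rho J)(I+\rho J)^T\in\mathcal S_\kappa .$$
On receiving $v_t$, choose a unit vector $g_t$ orthogonal to the data span, to $v_1,\dots,v_t$, and to $g_1,\dots,g_{t-1}$. Reply with $A(J_t)v_t$, where $J_t=\sum_{i\le t}g_iv_i^T$.

At the end, choose a unit vector $g$ orthogonal to the data span and to all $v_t$ and $g_t$. For any $w\perp v_1,\dots,v_T,g$ with $\|w\|\le1$, the matrix $J=J_T+gw^T$ is a contraction. It agrees with $J_t$ on $\operatorname{range}V_t$, and $J^Tv_t=J_t^Tv_t\in\operatorname{range}V_{t-1}$. Hence $A(J)$ is consistent with every reply.

With $P$ the projector onto $V_T^\perp$,
$$A(J)=\mu\sum_{t=1}^T(v_t+\rho g_t)(v_t+\rho g_t)^T+\mu(P+\rho gw^T)(P+\rho gw^T)^T.$$
Every term after the $t$th annihilates $v_t$, so elimination removes the terms in order. Therefore $\xi_t=\rho g_t$, and $S_T$ is the last term. Since $g_t\perp\operatorname{range}X_t$, we have $\Gamma_t=\tilde\Gamma_t$. The first two claims follow from (6).

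Let $h$ be a unit leading right singular vector of $R_TC^T$, and put $r=R_TC^Th$ and $r'=R_Tb_j$. Both are nonzero and orthogonal to $g$. On $V_T^\perp$ the inverse of $P+\rho gw^T$ is $P-\rho gw^T$, so
$$r^TS_T^+r'=\mu^{-1}\big(r^Tr'+\rho^2(w^Tr)(w^Tr')\big).$$
Compare $w=0$ with the unit vector along $r/\|r\|\pm r'/\|r'\|$, choosing the sign so that $|(w^Tr)(w^Tr')|\ge\|r\|\|r'\|/2$. By (5), the two values of $h^TCA^{-1}b_j$ differ by at least $\|r\|\|r'\|/(18\kappa)$. The algorithm gives the same answer in both cases, so this difference is at most $2\epsilon$. ∎

In the next lemma, system $j$ may have its own output matrix $C_j$. The data span then includes the rows of every $C_j$.

**Lemma 10.** *Let $m\ge\max\{T,d,p,\kappa,m_0\}$ be an integer and let $n\ge m^8$. There is a random matrix $A$ with the following property. Suppose that a randomized algorithm makes at most $T$ products and announces $o_j$ after $t_j$ independent products. With probability $1-O(1/m)$, where the constant is absolute, $A\in\mathcal S_\kappa$ and*

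1. *$\det\Gamma_t\ge\frac12\rho^{2t}$ for $t\le T$;*
2. *$\Gamma_{t'}\preceq(1+1/m)\Gamma_t$ for $0\le t\le t'\le T$;*
3. *$\|o_j-C_jA^{-1}b_j\|\ge m^{-7}\|R_{t_j}C_j^T\|\,\|R_{t_j}b_j\|$ for all $j$.*

*Proof.* Condition on the algorithm's random choices. We may take $n=m^8$, by letting $A$ be the identity outside a subspace of that dimension containing the data span. Set
$$\nu=\lceil(\sqrt n+m)^2/\rho^2\rceil,\qquad\mu=\frac1{(1-\rho)^2\nu},\qquad A=\mu H^TH,$$
where $H$ is a $\nu\times n$ standard Gaussian matrix. Then $n/\nu=\rho^2+O(m^{-3})$.

The singular values of $H$ lie within $\sqrt n+m\le\rho\sqrt\nu$ of $\sqrt\nu$, except with probability at most $2e^{-m^2/2}$ [18, Theorem II.13]. On that event $A\in\mathcal S_\kappa$.

*Step 1: the conditional law.* We use the following fact [17, Theorem 3.2.10]. Let $W$ be standard Wishart of order $k$ with $f\ge k$ degrees of freedom, and let $v$ be a unit vector. Then $\omega=v^TWv$ is $\chi^2_f$. Given $\omega$, the vector $Wv/\omega-v$ is $\mathcal N(0,I/\omega)$ on $v^\perp$. The Schur complement is independent of $Wv$ and is standard Wishart of order $k-1$ with $f-1$ degrees of freedom.

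The product $Av_t$ differs from $S_{t-1}v_t$ by a known vector. By induction, as in [9], the matrix $S_t/\mu$ given the first $t$ products is standard Wishart on $V_t^\perp$ with $\nu-t$ degrees of freedom. Moreover, given the first $t-1$ products, $\xi_t$ is a standard Gaussian vector on $V_t^\perp$ divided by the square root of an independent $\chi^2_{\nu-t+1}$ variable.

*Step 2: claims 1 and 2.* Put $\theta=m^{-2}/100$, and let $\Pi_t$ project onto $\operatorname{range}X_t$. This space is determined before the $t$th reply and has dimension at most $d$. Markov's inequality gives
$$\Pr(\|\Pi_t\xi_t\|>\theta)\le\frac d{(\nu-t-1)\theta^2}=O(m^{-3}).$$
Chebyshev's inequality, applied to the two chi-squared variables in $\|\xi_t\|^2$, gives $\Pr(|\|\xi_t\|^2-\rho^2|>\theta)=O(m^{-4})$.

With probability $1-O(m^{-2})$, neither event occurs for any $t\le T$. Expanding $\|X_th-\xi_ta_t^Th\|^2$ and using $\rho^2\ge1/9$ then gives
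$$|h^T(\Gamma_t-\tilde\Gamma_t)h|\le\theta\|X_th\|^2+2\theta(a_t^Th)^2\le18\theta\,h^T\tilde\Gamma_th .$$
Both claims follow from (6), because $(1-18\theta)^{dT}\ge\frac12$ and $(1+18\theta)^T\le1+1/m$.

*Step 3: claim 3.* Condition on the first $t$ products. Let $r,r'\in V_t^\perp$ be unit vectors at angle $\varphi$. The compression of $\mu S_t^+$ to a plane containing them is the inverse of a Schur complement of $S_t/\mu$. That complement is Wishart of order $2$ with $f=\nu-n+2$ degrees of freedom. Applying the fact from Step 1 once more, we obtain in distribution
$$r^TS_t^+r'=\frac{\cos\varphi-\zeta\sin\varphi}{\mu\chi}.$$
Here $\zeta$ is $\mathcal N(0,1/\omega)$ given $\omega\sim\chi_f^2$, and $\chi\sim\chi^2_{f-1}$ is independent of both. Note that $f\ge(1-\rho^2)\nu\ge m^7$ and $\mu f^{3/2}\le\kappa\sqrt\nu=O(m^5)$. There are two cases.

- If $\sin^2\varphi\ge\frac12$, the variable is Gaussian given $(\chi,\omega)$, with density at most $\mu\chi\sqrt\omega$. Its unconditional density is thus at most $\mu f^{3/2}$.
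- Otherwise the numerator has modulus at least $\frac12$ unless $|\zeta|>\frac14$, which has probability $O(1/f)$. The $\chi^2_k$ density $\phi_k$ satisfies $x^2\phi_k(x)=k(k+2)\phi_{k+4}(x)=O(k^{3/2})$, and this bounds the density of its reciprocal. Given $\zeta$ with $|\zeta|\le\frac14$, the variable therefore has density $O(\mu f^{3/2})$.

In both cases, $\Pr(|r^TS_t^+r'-y|\le m^{-7})=O(m^{-2})$ for every $y$.

The first $t$ products determine whether $t_j=t$, and they determine $o_j$ on that event. Let $h$ be a unit leading right singular vector of $R_tC_j^T$. Apply the last estimate to the directions of $R_tC_j^Th$ and $R_tb_j$; claim 3 is trivial if either vector vanishes. By (5), claim 3 fails for a given $j$ with probability $O(m^{-2})$. A union bound over $j\le p$ completes the proof. ∎

### A.2. Proofs of the stated results

**Proof of Theorem 1.** Postpone all answers until product $T$. In case (b), for large $m_0$, the event of Lemma 10 intersects the event that (1) holds. So in both cases some run has
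$$\operatorname{tr}\Gamma_T\le d+1,\qquad\det\Gamma_T\ge\tfrac12\rho^{2T},\qquad\|R_TC^T\|_F\|R_TB\|_F\le K\epsilon .$$
The last inequality uses $\|R_TC^T\|_F\le\sqrt d\,\|R_TC^T\|$ and $\|R_TB\|_F\le\sqrt p\max_j\|R_Tb_j\|$.

Choose $e^s=\|R_TB\|_F/\|R_TC^T\|_F$ and set
$$M=U^T\Big(I+\frac{e^sC^TC+e^{-s}BB^T}{K\epsilon}\Big)U.$$
Then $\operatorname{tr}(\Gamma_TM)\le d+3$. The eigenvalues of $\Gamma_TM$ are positive, so $\log x\le x-1$ gives $\log\det(\Gamma_TM)\le3$. Hence
$$2\Phi(K\epsilon)\le\log\det M\le3+\log2+2\eta T.\qquad∎$$

**Proof of Theorem 2.** Apply Theorem 6, proved below, with every $s_j$ equal to a minimizer in the definition of $\Phi(\hat\epsilon)$. ∎

**Proof of Corollary 3.** The matrix in (3) differs from $I$ by a positive-semidefinite matrix of rank $d$. Thus
$$0\le\Phi(\epsilon/\lambda)-\Phi(\epsilon)\le\tfrac d2\log\lambda\qquad(\lambda\ge1).\tag{7}$$

Let $r_B$ and $r_C$ be the two ranks, and put $k=r_B+r_C-d$. Extend a basis of $\operatorname{range}B\cap\operatorname{range}C^T$ to bases of the two ranges. Positive-semidefinite matrices with the same range are within constant factors of each other. Up to such factors, the identity on the data span, $BB^T$, and $C^TC$ can therefore be diagonalized by one congruence. This gives
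$$2\Phi(\epsilon)=\min_s\big[(r_C-k)(L+s)_++(r_B-k)(L-s)_++k(L+|s|)\big]+O(1).$$
The minimum occurs at $s=-L$, $0$, or $L$, where the values are $2r_BL$, $dL$, and $2r_CL$.

Theorem 2 with $\delta=L^{-1/2}$ and (7) give $\eta N\le\Phi(\epsilon)+O(\sqrt L)$. In particular $m=O(L)$ in Theorem 1(b), which gives $\eta N\ge\Phi(\epsilon)-O(\log L)$. ∎

**Proof of Proposition 4.** Put $x_i=e^s\sigma_i(C)^2/\epsilon$ and $y_i=e^{-s}\sigma_i(B)^2/\epsilon$, and let
$$\ell(s)=\tfrac12\sum_i\log\big((1+x_i)(1+y_i)\big)\ge\Sigma .$$
The function $X\mapsto\log\det(I+X)$ is monotone and subadditive on positive-semidefinite matrices. So the objective in (3) lies between $\ell/2$ and $\ell$, and it equals $\ell$ if $CB=0$. This proves the lower bounds.

Let $k$ count the indices with $\sigma_i(B)\sigma_i(C)>\epsilon$, and set $\sigma_0=\infty$. We can choose $s$ with
$$\max\Big\{\frac\epsilon{\sigma_k(C)^2},\frac{\sigma_{k+1}(B)^2}\epsilon\Big\}\le e^s\le\min\Big\{\frac{\sigma_k(B)^2}\epsilon,\frac\epsilon{\sigma_{k+1}(C)^2}\Big\}.$$
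Then $x_i,y_i\ge1$ for $i\le k$, and $x_i,y_i\le1$ for $i>k$. At most $2d$ of these numbers are nonzero, so $\ell(s)\le\Sigma+d\log2$. ∎

**Proof of Theorem 5.** Let $x$ be an optimal fractional cover. For each $i$, call refine$(e_i,\epsilon^{x_i})$ unless $\|Qe_i\|\le\epsilon^{x_i}$ already. This takes at most $\operatorname{fc}(G)L/\eta+O(1)$ products, and it suffices by (2).

Conversely, consider an algorithm with $T=O(L)$. Treat each edge $\{i,k\}$ as a system with $b_j=e_i$ and $C_j=e_k^T$. Take a successful run in the event of Lemma 10, and define $x_i\ge0$ by $\|R_Te_i\|=2e^{-Lx_i}$. Claim 3 gives $x_i+x_k\ge1-o(1)$ on every edge, so $\sum_ix_i\ge(1-o(1))\operatorname{fc}(G)$. Claim 1 and Hadamard's inequality give
$$\tfrac12\rho^{2T}\le\det\Gamma_T\le4^de^{-2L\sum_ix_i},$$
which is the required bound. ∎

**Proof of Theorem 6.** Define
$$Z=\Lambda\,[\,C^T/\alpha_p,\ b_1/\beta_1,\ \dots,\ b_p/\beta_p\,],\qquad\psi=\tfrac12\log\det(I+Z^TQZ).$$
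The potential $\psi$ starts at $\Psi$ and is never negative.

Consider a call refine$(v,\tau)$ that changes $Q$ to $Q'\preceq Q$, and put $\ell=\log(\|Qv\|/\tau)>\log\Lambda$. Since $\alpha_p\le\alpha_j$, there are a unit vector $u$ and a number $\lambda\ge1/\tau$ with $Zu=\lambda v$.

All eigenvalues of the pencil $(I+Z^TQ'Z,\ I+Z^TQZ)$ lie in $(0,1]$. Their product is therefore at most the Rayleigh quotient at $u$, which is at most
$$\frac{1+\lambda^2\tau^2}{1+\lambda^2\|Qv\|^2}\le2e^{-2\ell}.$$
So $\psi$ decreases by at least $\ell-\frac12\log2\ge2/\delta$. This proves termination and the bound on $\dim\mathcal Y$.

The call makes $k\le\lceil(\ell+\log2)/\eta\rceil$ products. Since $\eta\le\log3$ and $\delta\ell\ge\log12$,
$$\eta k\le\ell+\log6\le(1+\delta)\big(\ell-\tfrac12\log2\big).$$
Summing over the calls bounds the cost. Finally, (1) follows from (2) and $\alpha_j\beta_j=\epsilon$. ∎

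**Proof of Theorem 7.** By the determinant lemma,
$$f_j(s):=F_j(s)-F_{j-1}(s)=\frac12\log\Big(1+b_j^T\Big(\hat\epsilon e^sI+e^{2s}C^TC+\sum_{i<j}b_ib_i^T\Big)^{-1}b_j\Big).$$
Thus $f_j$ is nonnegative and nonincreasing, while $F_0$ is strictly increasing.

*Step 1: a fixed price.* Fix $z>0$. The point $s_j(z)$ is the largest minimizer of $zF_0+\sum_{i\le j}f_i$. It exists because $F_0\to\infty$ as $s\to\infty$ and $f_1\to\infty$ as $s\to-\infty$. Adding a nonincreasing function cannot lower the largest minimizer, so $s_j(z)\ge s_{j-1}(z)$.

Let $w_j(z)$ be the minimum value, with $w_0=0$. Evaluating at $s_j(z)$ gives $w_j(z)\ge w_{j-1}(z)+f_j(s_j(z))$, which is the "be the leader" inequality [15]. Hence
$$\sum_{j\le p}f_j(s_j(z))\le w_p(z).\tag{8}$$

For any schedule $s_1\le\dots\le s_p$, add the rank-one terms of $\Psi$ in order. The matrix present before term $j$ is added dominates the matrix defining $F_{j-1}(s_j)$, because $s_i\le s_j\le s_p$ for $i<j$. The determinant lemma then gives
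$$\Psi(s_1,\dots,s_p)\le F_0(s_p)+\sum_{j\le p}f_j(s_j).\tag{9}$$

*Step 2: dependence on the price.* As a minimum of affine functions, $w_j$ is concave on $(0,\infty)$, and $F_0(s_j(z))$ is a supergradient at $z$. Hence $s_j(z)$ is nonincreasing in $z$, and $w_j'(z)=F_0(s_j(z))$ almost everywhere.

Since $w_j\ge0$, this nonnegative derivative is integrable on $(0,1)$. Also $s_j(z)\ge s_j(1)$ there, and $2F_0(s)\ge s+\log(\|C\|^2/\hat\epsilon)$. So the integral (4) is finite. By Step 1 it is nondecreasing in $j$.

*Step 3: averaging.* By the Cauchy–Binet formula, $e^{2\Psi}$ is a nonnegative combination of exponentials of linear forms in $(s_1,\dots,s_p)$. Therefore $\Psi$ is convex. Jensen's inequality, (8), and (9) give
$$\Psi(s_1,\dots,s_p)\le\int_0^1\big(w_p'(z)+w_p(z)\big)\frac{e^z}{e-1}\,dz\le\frac e{e-1}\,w_p(1).$$
Since $w_p(1)=\Phi(\hat\epsilon)$, Theorem 6 completes the proof. ∎

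**Proof of Theorem 8.** The first claim follows from Theorem 7, inequality (7), and Corollary 3.

*Step 1: reduction to scalar inequalities.* Fix $P>q$. Let the rows of $C$ together with $b_1,\dots,b_P$ be orthonormal. By Corollary 3, the prefix of length $p$ has offline complexity $(1+o(1))\min\{p,q\}L/\eta$.

Run the online algorithm on all $P$ systems with the random matrix of Lemma 10, taking $m=T=\lceil L^2\rceil$. Stop it if it asks for more than $T$ products, and set its remaining answers to zero. Let $\mathcal E$ be the event that the conclusions of the lemma hold, the run is not stopped, and every answer is correct.

Under the first convention of Section 4.3, $\Pr(\mathcal E)\ge2/3-o(1)$. Under the second, $\Pr(\mathcal E)=1-o(1)$ by Markov's inequality. The first $p$ stages are a run on the prefix of length $p$, so in both cases
$$\eta\,\mathbb E[t_p\mid\mathcal E]\le(\gamma+o(1))\min\{p,q\}\,L.$$

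On $\mathcal E$, put $y_j=\max\{0,\ 1+L^{-1}\log\|R_{t_j}C^T\|\}$. Claims 2 and 3 give $y_j\le1+o(1)$ and
$$\|R_{t_p}C^T\|\le e^{-L(1-y_p)},\qquad\|R_{t_p}b_j\|\le2m^7e^{-Ly_j}\quad(j\le p).$$
They also give $\|R_{t_p}b_j\|\le2$ for $j>p$. Claim 1 and Hadamard's inequality now imply
$$\eta t_p\ge L\Big(q(1-y_p)+\sum_{j\le p}y_j\Big)-O(\log L).$$
Take conditional expectations and let $\epsilon\to0$ along a subsequence. We obtain numbers $\bar y_j\in[0,1]$, with partial sums $u_p$, such that
$$q(1-\bar y_p)+u_p\le\gamma\min\{p,q\},\qquad p=1,\dots,P.\tag{10}$$

*Step 2: the ski-rental calculation.* Put $\Delta_p=\gamma p+q(\gamma-1)-u_p$, with $u_0=0$. For $p\le q$, inequality (10) rearranges to $(q-1)\Delta_p\le q\Delta_{p-1}$. Hence
$$\Delta_q\le q(\gamma-1)(1-1/q)^{-q}.$$

On the other hand, (10) gives $u_P\le\gamma q$, so some $p\in(q,P]$ has $\bar y_p\le\gamma q/(P-q)$. Inequality (10) at this $p$ gives
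$$u_q\le u_p\le(\gamma-1)q+\frac{\gamma q^2}{P-q},\qquad\text{so}\qquad\Delta_q\ge\gamma q-\frac{\gamma q^2}{P-q}.$$
Combining the two bounds and letting $P\to\infty$ yields $\gamma(1-1/q)^q\le\gamma-1$, which is the claim. ∎
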